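\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\Lip{\mathrm{Lip}}
\def\sh{\mathrm{sh}}
\def\ch{\mathrm{ch}}
\def\si{\mathrm{si}}
\def\co{\mathrm{co}}
\begin{document}
\title[Sharp Lipschitz Estimates under Derivative Constraints]
{Sharp Lipschitz estimates for elliptic distributed optimal control problems with derivative constraints and a small control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider distributed control of the Poisson equation with pointwise constraints on the first derivatives of the state. We determine how the $L_p$ Lipschitz constant of the map from the desired state to the optimal state depends on the control cost $\beta$. On bounded convex domains in two and three dimensions, with Dirichlet boundary conditions and the gradient confined to a fixed closed convex neighborhood of the origin, this constant has the exact order $\beta^{-\frac k4|\frac12-\frac1p|}$ as $\beta\downarrow0$, where $k\geq1$ is the number of constrained directions. In one dimension, with Dirichlet or mixed boundary conditions, it never exceeds $1+2/\cosh\pi=1.1725\ldots$, and this number is optimal for $p=1$ and $p=\infty$.
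\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\Omega\subset\R^d$ $(d\le3)$ be a bounded convex domain, $f,y_d\in L_2(\Omega)$ and $\beta>0$. We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L_2(\Omega)$. Consider the minimization of
\begin{equation}\label{eq:J}
 J(y,u)=\frac12\big[\|y-y_d\|_2^2+\beta\|u\|_2^2\big]
\end{equation}
over the pairs $(y,u)\in H^2(\Omega)\times L_2(\Omega)$ that satisfy $-\Delta y=u+f$ and the following conditions.

For $d=1$ we take $\Omega=I=(-1,1)$ and require
\begin{equation}\label{eq:1D}
 \psi_1\le y'\le\psi_2\quad\text{on }I,
\end{equation}
with either the Dirichlet conditions $y(-1)=y(1)=0$ or the mixed conditions $y(-1)=y'(1)=0$. The bounds are arbitrary extended real valued functions for which a feasible state exists.

For $d=2,3$ we require
\begin{equation}\label{eq:HD}
 \gamma(\nabla y)\le1\quad\text{a.e. in }\Omega\qquad\text{and}\qquad y=0\quad\text{on }\partial\Omega,
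\end{equation}
where $\gamma:\R^d\to[0,\infty)$ is convex, positively homogeneous of degree one and not identically zero. The number of constrained directions is
\begin{equation}\label{eq:k}
 k=d-\dim N,\qquad\text{where}\quad N=\{q\in\R^d:\ \gamma(q)=\gamma(-q)=0\}.
\end{equation}
Thus $k=1$ for the constraint $\partial_1y\le1$, while $k=d$ for $|\nabla y|\le1$ and for the componentwise constraints $\partial_iy\le1$ $(1\le i\le d)$.

Let $\cS y_d$ be the optimal state. The worst amplification of an error in the desired state is measured by
\begin{equation}\label{eq:Lip}
 \Lip_p(\beta)=\sup\Big\{\frac{\|\cS g_1-\cS g_0\|_p}{\|g_1-g_0\|_p}:\ g_0,g_1\in L_\infty(\Omega),\ g_0\ne g_1\Big\}.
\end{equation}
The usual energy argument gives $\Lip_2(\beta)\le1$ and, for $\beta\le1$, $\Lip_\infty(\beta)\le C\beta^{-d/8}$. Does $\Lip_\infty(\beta)$ in fact stay bounded as $\beta\downarrow0$? One might expect so. It is bounded if the constraint is dropped or is imposed on $y$ itself, and it is at most $1$ if $\|u\|_2$ in \eqref{eq:J} is replaced by $\|\nabla y\|_2$ (cf. Remark~\ref{rem:Compare}).

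The one dimensional problem with $\psi_1=-\infty$ was studied for fixed $\beta$ by Brenner, Sung and Wollner \cite{BSW1,BSW2}, who asked whether their regularity and convergence results extend to higher dimensions. Optimality conditions and finite element error estimates for gradient constraints can be found in \cite{CF,DGH,OW}, and Lipschitz stability for state constraints with fixed $\beta$ in \cite{Griesse}. The closest earlier work on uniform bounds in the maximum norm comes from shape constrained regression in one variable. Such bounds were obtained by Shen and Wang \cite{SW} for monotone splines with a first order difference penalty, by Lebair, Shen and Wang \cite{LSW} for convex splines with a restricted range of penalty parameters, and by Lebair and Shen \cite{LS} for unpenalized splines with a nonnegative derivative.

Our goal is to show that the answer depends on the dimension. For $d=2,3$, $1\le p\le\infty$ and small $\beta$ we prove (Theorem~\ref{thm:HD})
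\begin{equation}\label{eq:MainHD}
 c\,\beta^{-\frac k4|\frac12-\frac1p|}\le\Lip_p(\beta)\le C\beta^{-\frac k4|\frac12-\frac1p|}.
\end{equation}
In particular the crude bound $C\beta^{-d/8}$ cannot be improved for the constraint $|\nabla y|\le1$. The lower bound uses large oscillatory desired states, but for $f=0$ an amplification of order $\beta^{-1/8}$ already occurs for uniformly smooth ones (Theorem~\ref{thm:Smooth}). For $d=1$ we prove, for all $\beta$ and $p$ (Theorem~\ref{thm:1D}),
\begin{equation}\label{eq:Main1D}
 \Lip_p(\beta)\le\Lambda:=1+\frac2{\cosh\pi}=1.1725\ldots.
\end{equation}
Moreover $\Lip_\infty(\beta)\to\Lambda$ as $\beta\downarrow0$ for every $f$ and every one-sided bound admitted in \cite{BSW1} (Theorem~\ref{thm:Sharp}).

Section~\ref{sec:Map} records two general properties of $\cS$. We treat dimensions two and three in Section~\ref{sec:HD} and dimension one in Section~\ref{sec:1D}, and close with some remarks in Section~\ref{sec:End}. A calculation for an ordinary differential equation is deferred to the appendix.

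The positive constants $c$ and $C$ may change from line to line. They never depend on $\beta$ or $p$.

\section{The Solution Map}\label{sec:Map}
Let $V$ be the subspace of $H^2(\Omega)$ defined by the boundary conditions, and let $K$ be the closed convex set of functions in $V$ that satisfy the derivative constraint. We put
\[
 a(y,z)=(y,z)+\beta(\Delta y,\Delta z),\qquad\|z\|_a^2=a(z,z),\qquad\epsilon=\beta^{1/4}.
\]
For $\ell\in V'$, let $\bar y=\cS\ell\in K$ be the solution of the variational inequality
\begin{equation}\label{eq:VI}
 a(\bar y,y-\bar y)\ge\ell(y-\bar y)-\beta(f,\Delta(y-\bar y))\qquad\forall\,y\in K.
\end{equation}
This is the optimal state when $\ell=(y_d,\cdot)$. The map $\cS:V'\to V$ is continuous, $L_\infty(\Omega)$ is dense in $V'$, and $V$ is embedded in $C(\bar\Omega)$. Hence
\begin{equation}\label{eq:Base}
 \|\cS(\ell+g)-\cS\ell\|_p\le\Lip_p(\beta)\|g\|_p\qquad\forall\,\ell\in V',\ g\in L_\infty(\Omega).
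\end{equation}
A change of $f$ amounts to a shift of $\ell$, so $\Lip_p(\beta)$ does not depend on $f$. \emph{From now on we take $f=0$.} Then $\cS\ell$ is the projection onto $K$, with respect to $a(\cdot,\cdot)$, of the Riesz representative of $\ell$.

\begin{lemma}\label{lem:Dual}
We have $\Lip_p(\beta)=\Lip_{p'}(\beta)$ if $1/p+1/p'=1$.
\end{lemma}
\begin{proof}
The convex function $\Phi(g)=\max_{y\in K}[(g,y)-\frac12a(y,y)]$ on $L_2(\Omega)$ has the subgradient $\cS g$, which is continuous in $g$. Hence $\Phi$ is $C^1$ with gradient $\cS$. Given $g_0,g,\phi\in L_\infty(\Omega)$, let $F(s,t)=\Phi(g_0+sg+t\phi)$. Then
\[
 F_s=(\cS(g_0+sg+t\phi),g)\quad\text{and}\quad F_t=(\cS(g_0+sg+t\phi),\phi).
\]
The distribution $\partial_sF_t=\partial_tF_s$ is bounded by $\Lip_{p'}(\beta)\|\phi\|_{p'}\|g\|_p$. Since $F_t$ is continuous, the same number bounds
\[
 F_t(1,0)-F_t(0,0)=(\cS(g_0+g)-\cS g_0,\phi).
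\]
Therefore $\Lip_p(\beta)\le\Lip_{p'}(\beta)$, and we can exchange $p$ and $p'$.
\end{proof}

\section{Two and Three Dimensional Problems}\label{sec:HD}
In this section $d\in\{2,3\}$ and $\beta\le1$. By Lemma~\ref{lem:Dual} it is enough to consider $2\le p\le\infty$, and we write $\vartheta=\frac12-\frac1p$. Elliptic regularity on convex domains \cite{Grisvard} and the Gagliardo--Nirenberg inequality give
\begin{equation}\label{eq:Sobolev}
 \sum_{j=0}^2\epsilon^j|z|_{H^j(\Omega)}+\epsilon^{d\vartheta}\|z\|_p\le C\|z\|_a\qquad\forall\,z\in V.
\end{equation}
Since $\gamma$ is subadditive, $N$ is a subspace and $\gamma$ is invariant under translations by elements of $N$.

\subsection{An Upper Bound}
The standard technique of exponential weights can be applied in the unconstrained directions.

\begin{lemma}\label{lem:Upper}
We have $\Lip_p(\beta)\le C\epsilon^{-k\vartheta}$.
\end{lemma}
\begin{proof}
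Let $y_j=\cS g_j$, $v=y_1-y_0$ and $g=g_1-g_0$. Denote by $x_N$ the orthogonal projection of $x$ onto $N$. For $\xi\in N$ and $0<\alpha\le1$, define
\[
 \omega(x)=\exp\big(-\alpha\sqrt{1+|x_N-\xi|^2/\epsilon^2}\,\big).
\]
Because $0<\omega\le1$ and $\nabla\omega\in N$, the functions $y_1-\omega^2v$ and $y_0+\omega^2v$ belong to $K$. Using them in \eqref{eq:VI}, we find $a(v,\omega^2v)\le(g,\omega^2v)$.

The derivatives of $\omega^{\pm1}$ of order $j=1,2$ are bounded by $C\alpha\epsilon^{-j}\omega^{\pm1}$. With $z=\omega v$, it follows from \eqref{eq:Sobolev} that
\[
 a(v,\omega^2v)=a(\omega^{-1}z,\omega z)\ge(1-C\alpha)\|z\|_a^2.
\]
We fix $\alpha$ so small that this yields $\|\omega v\|_a\le2\|\omega g\|_2$. Since $\int_\Omega\omega\,dx\le C\epsilon^{d-k}$, the estimate \eqref{eq:Sobolev} and H\"older's inequality imply
\[
 \|\omega v\|_p\le C\epsilon^{-d\vartheta}\|\omega g\|_2\le C\epsilon^{-k\vartheta}\|\omega^{1/2}g\|_p.
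\]
This completes the proof if $N=\{0\}$. Otherwise we take the supremum over $\xi$ when $p=\infty$. When $p<\infty$ we integrate the $p$-th power over $\xi\in N$, noting that $\int_N\omega^{p/2}d\xi\le C^p\int_N\omega^pd\xi$ and that both integrals are independent of $x$.
\end{proof}

\begin{remark}\label{rem:Compare}\rm
If there is no constraint, or only pointwise bounds on $y$, the same proof works with $N=\R^d$ and gives a bound independent of $\beta$. For the minimization of $\|y-y_d\|_2^2+\beta\|\nabla y\|_2^2$ in $H^1_0(\Omega)$ under \eqref{eq:HD}, the classical comparison argument applies: the test functions $y_1-z$ and $y_0+z$ with $z=(v-\|g\|_\infty)_+$ give $v\le\|g\|_\infty$.
\end{remark}

\subsection{A Lower Bound}
The function $\gamma$ is Lipschitz continuous, and it is constant along any vector that is orthogonal to $\nabla\gamma$ almost everywhere. Its gradients therefore span $N^\perp$. By homogeneity we can choose points of differentiability $q_1,\dots,q_k$ with $\gamma(q_i)=1$ such that the vectors $e_i=\nabla\gamma(q_i)$ form a basis of $N^\perp$. They satisfy
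\begin{equation}\label{eq:Normals}
 e_i\cdot q_i=1\qquad\text{and}\qquad e_i\cdot q\le\gamma(q)\quad\forall\,q\in\R^d.
\end{equation}

We first show that the response to a perturbation can be forced to be monotone in these directions on arbitrary open sets. The starting point is Zarantonello's observation \cite{Zarantonello} that, near a point of a convex set, the projection onto the set is approximated by the projection onto the tangent cone.

\begin{lemma}\label{lem:Monotone}
Let $A_1,\dots,A_k$ be open subsets of $\Omega$, let $\hat v,v_0\in C_c^\infty(\Omega)$, and put $g=\hat v+\beta\Delta^2\hat v$. Assume that $e_i\cdot\nabla v_0\le0$ on $A_i$ for each $i$. Then there exists $v\in V$ such that $e_i\cdot\nabla v\le0$ a.e. on $A_i$ for each $i$,
\[
 \|v-\hat v\|_a\le\|v_0-\hat v\|_a\qquad\text{and}\qquad\|v\|_p\le\Lip_p(\beta)\|g\|_p.
\]
\end{lemma}
\begin{proof}
Let $D_r$ be a closed ball of radius $r$ about the origin on which $\gamma\le\frac12$. We mollify, rescale and translate the functions
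\begin{equation}\label{eq:Bump}
 \max\big\{0,\min\{1+q_i\cdot x,\ 2-r|x|\}\big\}
\end{equation}
to obtain $\varphi_1,\dots,\varphi_k\in C_c^\infty((0,1)^d)$ with disjoint supports, such that $\nabla\varphi_i$ takes values in the convex hull of $\{q_i\}\cup D_r$ and equals $q_i$ on an open ball $U_i$. For $\eta>0$ let
\[
 y_\eta(x)=\sum_{i=1}^k\sum_n\eta\,\varphi_i(x/\eta-n),
\]
where the inner sum runs over the $n\in\mathbb Z^d$ with $\eta(n+(0,1)^d)\subset A_i$. Let $U_{i,\eta}$ be the union of the corresponding balls $\eta(n+U_i)$. Then $y_\eta\in K\cap C_c^\infty(\Omega)$, so that $\cS g_\eta=y_\eta$ for $g_\eta=y_\eta+\beta\Delta^2y_\eta$.

A point where $\nabla y_\eta\neq0$ lies in some $A_i$ with $\nabla y_\eta=(1-s)q_i+sb$, where $s\in[0,1]$ and $b\in D_r$. At such a point
\[
 \gamma(\nabla y_\eta+t\nabla v_0)\le(1-s)\gamma(q_i+t\nabla v_0)+s\gamma(b+t\nabla v_0)\le1+o(t)
\]
as $t\downarrow0$, uniformly in $x$, because $e_i\cdot\nabla v_0\le0$. At all other points the left-hand side is $O(t)$. Hence
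\begin{equation}\label{eq:Tangent}
 (y_\eta+tv_0)/(1+o(t))\in K.
\end{equation}
Since $\cS(g_\eta+tg)$ is the projection of $y_\eta+t\hat v$ onto $K$, the difference quotient $v_{\eta,t}=[\cS(g_\eta+tg)-y_\eta]/t$ satisfies
\begin{equation}\label{eq:Limsup}
 \limsup_{t\downarrow0}\|v_{\eta,t}-\hat v\|_a\le\|v_0-\hat v\|_a.
\end{equation}

Choose $t$ so that $v_\eta=v_{\eta,t}$ satisfies $\|v_\eta-\hat v\|_a\le\|v_0-\hat v\|_a+\eta$. We have $\|v_\eta\|_p\le\Lip_p(\beta)\|g\|_p$, and $e_i\cdot\nabla v_\eta\le0$ a.e. on $U_{i,\eta}$ by \eqref{eq:Normals}. Along a sequence $\eta\downarrow0$, the functions $v_\eta$ converge to some $v$ weakly in $V$, strongly in $H^1(\Omega)$ and uniformly. This gives the two norm estimates. Finally, the characteristic function of $U_{i,\eta}$ converges weak-$*$ to $|U_i|$ times that of $A_i$, and hence
\[
 |U_i|\int_{A_i}(e_i\cdot\nabla v)_+\,dx=\lim\int_{U_{i,\eta}}(e_i\cdot\nabla v_\eta)_+\,dx=0.\qedhere
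\]
\end{proof}

We will use monotonicity to carry values of opposite signs from two large regions to two nearby parallel plates. The resulting steep slope between the plates then produces large values at a distance of order $\epsilon$.

Choose orthonormal coordinates such that $[-2l,2l]^d\subset\Omega$ for some $l>0$, $N^\perp=\R^k\times\{0\}$, and $e_1$ points along the positive $x_1$ axis. For a number $\tau\in(0,1)$ to be fixed below, let
\[
 H=\tau\epsilon^{-k/2}\qquad\text{and}\qquad\delta=\epsilon/H.
\]
We assume that $\epsilon$ is so small that $\epsilon<l/8$ and $H\ge2$. Put $l_j=l$ for $j\le k$ and $l_j=\epsilon$ for $j>k$, and define
\[
 P=(-\epsilon,l)\times(\delta,2\delta)\times(-\epsilon,\epsilon)^{d-2},\qquad
 B=(2\epsilon,l)\times\prod_{j=2}^d(-l_j,l_j).
\]
Let $\theta\in C_c^\infty(-2,2)$ be even, nonincreasing on $[0,2)$ and equal to $1$ on $[-1,1]$. Let $\varsigma\in C^\infty(\R)$ be odd and equal to $1$ on $[1,\infty)$. We define
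\begin{equation}\label{eq:Test}
 \hat v=\varsigma(x_1/\epsilon)\prod_{j=1}^d\theta(x_j/l_j),\qquad
 v_0=\hat v+\Big(\frac{x_2}\delta-\hat v\Big)\prod_{j=1}^d\theta(x_j/\epsilon),
\end{equation}
and $g=\hat v+\beta\Delta^2\hat v$. By scaling we have, with constants independent of $\tau$,
\begin{equation}\label{eq:Sizes}
 \|g\|_p\le C\epsilon^{(d-k)/p}\qquad\text{and}\qquad\|v_0-\hat v\|_a\le CH\epsilon^{d/2}.
\end{equation}
On $P$ we have $v_0=x_2/\delta$ for $x_1\le\epsilon$, and $v_0=1+(x_2/\delta-1)\theta(x_1/\epsilon)$ for $x_1\ge\epsilon$. On $B$ we have $v_0=\hat v=1$. Since $v_0(-x)=-v_0(x)$, the function $v=v_0$ satisfies
\begin{equation}\label{eq:Mono}
\begin{aligned}
 \partial_1v&\le0&&\text{on }P\cup(-P),\\
 e_i\cdot\nabla v&\le0&&\text{on }B\cup(-B)\text{ for }1\le i\le k,\text{ if }k\ge2.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:Lever}
There exists $\tau$, independent of $\beta$ and $p$, with the following property. If $v\in V$ satisfies \eqref{eq:Mono} a.e. and $\|v-\hat v\|_a\le2\|v_0-\hat v\|_a$, then
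\[
 \|v\|_p\ge c\,\epsilon^{-k\vartheta}\|g\|_p.
\]
\end{lemma}
\begin{proof}
Let $T$ run over the cubes contained in $\Omega$ of a grid with mesh size $\epsilon$. The scaled Sobolev inequality, \eqref{eq:Sobolev} and \eqref{eq:Sizes} give
\begin{equation}\label{eq:Count}
 \sum_T\|v-\hat v\|_{L_\infty(T)}^2\le C\epsilon^{-d}\|v-\hat v\|_a^2\le CH^2=C\tau^2\epsilon^{-k}.
\end{equation}
Let $Q=(-\epsilon,\epsilon)^d$ and $x\in P\cap Q$. The $k$ dimensional parallelepiped
\[
 \Pi=\Big\{(l/2,x_2,\dots,x_d)+\sum_{i=1}^ks_i\frac{e_i}{|e_i|}:\ 0\le s_i\le\frac l{12}\Big\}
\]
lies in $B$, and also in $P$ if $k=1$. Since $v$ is continuous, \eqref{eq:Mono} implies $v(x)\ge\max_\Pi v$. Now $\hat v=1$ on $\Pi$, and $\Pi$ meets at least $c\epsilon^{-k}$ of the cubes. If $\tau$ is fixed sufficiently small, \eqref{eq:Count} rules out $v<\frac12$ on all of $\Pi$. Therefore $v\ge\frac12$ on $P\cap Q$, and in the same way $v\le-\frac12$ on $(-P)\cap Q$.

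For $|s|<1$, let $\phi(s)$ be the mean of $v$ over the slice $\{x\in Q:\,x_2=\epsilon s\}$. We have $\phi(1/H)-\phi(-1/H)\ge1$, and hence $\|\phi'\|_{L_\infty(-1,1)}\ge H/2$. Since $\partial_2\hat v=0$ on $Q$, we also have
\[
 \|\phi''\|_{L_2(-1,1)}\le C\epsilon^{2-d/2}|v-\hat v|_{H^2(\Omega)}\le CH.
\]
The interpolation inequality
\[
 \|\phi'\|_{L_\infty(-1,1)}\le\lambda\|\phi''\|_{L_2(-1,1)}+C_\lambda\|\phi\|_{L_1(-1,1)},
\]
with a small fixed $\lambda>0$, then yields $\|\phi\|_{L_1(-1,1)}\ge cH$. It follows that $\|v\|_p\ge cH\epsilon^{d/p}$, which together with \eqref{eq:Sizes} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:HD}
Let $\Omega$ be a bounded convex domain in $\R^2$ or $\R^3$, and let the constraints be given by \eqref{eq:HD}. There exist $c,C,\beta_0>0$, depending only on $\Omega$ and $\gamma$, such that
\[
 c\,\beta^{-\frac k4|\frac12-\frac1p|}\le\Lip_p(\beta)\le C\beta^{-\frac k4|\frac12-\frac1p|}
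\]
for $0<\beta\le\beta_0$, $1\le p\le\infty$ and any $f\in L_2(\Omega)$, where $k$ is defined by \eqref{eq:k}.
\end{theorem}
\begin{proof}
Let $p\ge2$. The upper bound is Lemma~\ref{lem:Upper}. For the lower bound we apply Lemma~\ref{lem:Monotone} to the functions in \eqref{eq:Test}, with $A_1=P\cup(-P)\cup B\cup(-B)$ and $A_i=B\cup(-B)$ for $i\ge2$. By Lemma~\ref{lem:Lever}, the resulting function $v$ satisfies
\[
 c\,\epsilon^{-k\vartheta}\|g\|_p\le\|v\|_p\le\Lip_p(\beta)\|g\|_p.
\]
The case $p<2$ follows from Lemma~\ref{lem:Dual}.
\end{proof}

\subsection{Smooth Desired States}
The desired states $g_\eta$ in Lemma~\ref{lem:Monotone} are unbounded as $\eta\downarrow0$. This can be avoided if only the plates are used.

\begin{theorem}\label{thm:Smooth}
Let $\Omega$ and $\gamma$ be as in Theorem~\ref{thm:HD}, and let $f=0$. For all sufficiently small $\beta$ there exist distinct $g_0,g_1\in C_c^\infty(\Omega)$, bounded in every $C^n(\bar\Omega)$ independently of $\beta$, such that
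\[
 \|\cS g_1-\cS g_0\|_\infty\ge c\,\beta^{-1/8}\|g_1-g_0\|_\infty.
\]
\end{theorem}
\begin{proof}
Multiplying $\gamma$ by a positive constant only rescales $y$ and $y_d$. We may therefore assume that the maximum of $\gamma$ on the unit sphere is $1$ and, after a rotation, that it is attained at $e_1=(1,0,\dots,0)$. The only possible subgradient of $\gamma$ at $e_1$ is then $e_1$, so
\begin{equation}\label{eq:Sandwich}
 e_1\cdot q\le\gamma(q)\le|q|\qquad\forall\,q\in\R^d.
\end{equation}
As in \eqref{eq:Bump}, for small $l$ there exists $\varphi\in C_c^\infty(\Omega)$ whose gradient lies in the convex hull of $\{e_1\}\cup D_{1/2}$ and equals $e_1$ on $[-l,l]^d$. We define $P$, $\hat v$, $v_0$ and $g$ as above, with $1$ in place of $k$. Lemma~\ref{lem:Lever} remains available, since its proof does not involve $\gamma$.

Let $E(t)=e^{-1/t}$ for $t>0$ and $E(0)=0$. Write $P=\prod_jI_j$ and put
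\[
 \rho_+(x)=\sum_{j=1}^dE(\mathrm{dist}(x_j,I_j)),\qquad\rho(x)=\rho_+(x)\rho_+(-x).
\]
The function $\rho\ge0$ vanishes exactly on $\Sigma=\bar P\cup(-\bar P)$. Its derivatives of each order are bounded on $\R^d$ independently of $\beta$, and in particular $|\nabla\rho|^2\le C\rho$. With $x=(x_1,x')$, we also have $\rho(s,x')\le\rho(x)$ for $s$ between $0$ and $x_1$, because $0\in I_1$. Hence, for a small fixed $\alpha>0$, the function $R(x)=x_1-\alpha\int_0^{x_1}\rho(s,x')\,ds$ satisfies
\[
 |\nabla R|^2\le(1-\alpha\rho)^2+C\alpha^2\rho\le1-\alpha\rho\quad\text{in }\Omega.
\]
Moreover $R=x_1$ and $\nabla R=e_1$ on $\Sigma$.

Let $y_0(x)=\varphi(R(x),x')$. If $\alpha$ is small enough, then $y_0\in C_c^\infty(\Omega)$, and $\nabla y_0$ is at each point a convex combination of $\nabla R$ and a vector in $D_{3/4}$. Thus $\nabla y_0=e_1$ on $\Sigma$ and $|\nabla y_0|<1$ elsewhere. In particular $\cS g_0=y_0$ for $g_0=y_0+\beta\Delta^2y_0$.

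Since $\partial_1v_0\le0$ on $\Sigma$, compactness gives $\max|\nabla y_0+t\nabla v_0|\le1+o(t)$ as $t\downarrow0$. By \eqref{eq:Sandwich}, the relations \eqref{eq:Tangent} and \eqref{eq:Limsup} hold with $y_0$ in place of $y_\eta$. For small $t>0$, the function $v=[\cS(g_0+tg)-y_0]/t$ therefore satisfies $\|v-\hat v\|_a\le2\|v_0-\hat v\|_a$, and $\partial_1v\le0$ a.e. on $\Sigma$ by \eqref{eq:Sandwich}. Lemma~\ref{lem:Lever} with $p=\infty$ gives the estimate for $g_1=g_0+tg$. The bounds in $C^n(\bar\Omega)$ hold if we also take $t\le e^{-1/\epsilon}$.
\end{proof}

\section{One Dimensional Problems}\label{sec:1D}
We now take $\Omega=I$ with the constraint \eqref{eq:1D}.

\subsection{Reduction to Linear Problems}
For a finite set $A\subset I$, let $V_A=\{z\in V:\,z'=0\text{ on }A\}$, and define $T_Ag\in V_A$ by
\[
 a(T_Ag,z)=(g,z)\qquad\forall\,z\in V_A.
\]
The following reduction by piecewise linearity is the one used for splines in \cite{SW,LS}.

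\begin{lemma}\label{lem:Reduce}
The function $\cS(g_0+g)-\cS g_0$ belongs to the closed convex hull in $V$ of the functions $T_Ag$.
\end{lemma}
\begin{proof}
For a finite set $F\subset I$, let $K_F$ and $\cS_F$ be the feasible set and the solution map when \eqref{eq:1D} is imposed only on $F$. The open sets $V\setminus K_F$ cover $V\setminus K$, and $V$ is separable. Hence $K=\bigcap_nK_{F_n}$ for an increasing sequence $F_n$. The projections onto $K_{F_n}$ converge pointwise to the projection onto $K$, so it suffices to consider $\cS_F$.

For each $t$, the function $\cS_F(g_0+tg)$ minimizes the cost over the affine space defined by its active constraints. There are finitely many such spaces. The minimizer over each of them is an affine function of $t$ with derivative $T_Ag$ for some $A\subset F$. Two distinct affine functions agree for at most one $t$. The continuous map $t\mapsto\cS_F(g_0+tg)$ is therefore piecewise affine with derivatives of this form, and we integrate over $[0,1]$.
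\end{proof}

\subsection{An Upper Bound}
\begin{lemma}\label{lem:ODE}
Let $A\subset(0,b]$ be a finite set that contains $b$. Suppose that $Z\in C^2[0,b]$ satisfies $Z''''+4Z=0$ outside $A$, $Z''=0$ on $A$, and $Z'(0)=Z'''(0)=0$. Then
\[
 Z(b)Z'(b)\ge0\qquad\text{and}\qquad\int_0^b|Z'|\,ds\le\Lambda|Z(b)|.
\]
\end{lemma}
\begin{proof}
Let $X(s)=\frac12\big(\int_0^s|Z'|\,dt-|Z(s)|\big)$. It suffices to show that
\begin{equation}\label{eq:Invariant}
 ZZ'\ge0,\qquad X\le|Z|/\cosh\pi,\qquad X\le|Z'|/10
\end{equation}
at $s=b$. These relations hold at $s=0$.

Since $Z$ is piecewise analytic, we can divide $[0,b]$ into finitely many intervals $[s_0,s_1]$ such that $Z''(s_1)=0$, the interior does not meet $A$, and $Z''$ vanishes either identically or nowhere in the interior. We show that \eqref{eq:Invariant} passes from $s_0$ to $s_1$. If $Z''\equiv0$, then $Z\equiv0$ and this is clear. Otherwise, after a change of sign, $Z''>0$ on $(s_0,s_1)$.

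If $Z(s_0)\ge0$ and $Z'(s_0)\ge0$, then $Z$ and $Z'$ increase and $X$ is constant, so \eqref{eq:Invariant} is preserved. In the remaining case we have $Z(s_0)=-\zeta$ and $Z'(s_0)=-\kappa$, where $\zeta,\kappa\ge0$ and $\zeta+\kappa>0$.

Suppose that $Z''(s_0)=0$, and let $D=\max_{[s_0,s_1]}(-Z)$. Lemma~\ref{lem:Arc}(i) gives
\[
 Z(s_1)\ge(D+\kappa/10)\cosh\pi\qquad\text{and}\qquad Z'(s_1)\ge10(D+\kappa/10).
\]
The convex function $Z$ decreases from $-\zeta$ to $-D$ and then increases to $Z(s_1)>0$. Hence $X(s_1)=X(s_0)+D\le\kappa/10+D$, and \eqref{eq:Invariant} holds at $s_1$.

Finally, if $Z''(s_0)>0$, then $s_0=0$ and $\kappa=0$. By Lemma~\ref{lem:Arc}(ii), both $Z(s_1)$ and $Z'(s_1)$ are at least $6\zeta$, while $X(s_1)=\zeta/2$. Since $\cosh\pi<12$, we again obtain \eqref{eq:Invariant}.
\end{proof}

\begin{theorem}\label{thm:1D}
Let $d=1$, with Dirichlet or mixed boundary conditions and any bounds $\psi_1,\psi_2$ for which $K\neq\emptyset$. Then
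\[
 \Lip_p(\beta)\le1+\frac2{\cosh\pi}
\]
for all $\beta>0$, $1\le p\le\infty$ and $f\in L_2(I)$.
\end{theorem}
\begin{proof}
The operators $T_A$ are symmetric in $L_2(I)$. By Lemma~\ref{lem:Reduce}, duality and the Riesz--Thorin theorem, it suffices to show that $\|v\|_\infty\le\Lambda\|g\|_\infty$ for $v=T_Ag\ne0$.

Even reflection of $v$, $g$ and $A$ about $x=1$ turns the mixed problem into a Dirichlet problem on $(-1,3)$. After an affine change of variable, we may therefore assume that $\beta=\frac14$ and that the problem is posed on an interval $(0,L)$ with Dirichlet conditions. Let $|v|$ attain its maximum at $x_0\in(0,L)$. Since $v'(x_0)=0$, adding $x_0$ to $A$ does not change $T_Ag$. So we assume $x_0\in A$.

Define $G\in V_A$ by $a(G,z)=z(x_0)$ for all $z\in V_A$. Then $v(x_0)=(g,G)$ and $G(x_0)=a(G,G)>0$. It remains to prove $\|G\|_1\le\Lambda$.

There is a Lagrange multiplier $\lambda\in\R$ for the condition $z(L)=0$ such that $a(G,z)=z(x_0)+\lambda z(L)$ whenever $z(x)=\int_0^xw\,ds$ and $w\in H^1(0,L)$ vanishes on $A$. This can be written as
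\[
 \frac14\int_0^LG''w'\,dx+\int_0^LZw\,dx=0,
\]
where
\[
 Z(x)=\int_x^LG\,ds-\chi_{(0,x_0)}(x)-\lambda
\]
and $\chi_{(0,x_0)}$ is the characteristic function of $(0,x_0)$. It follows that $G'''=4Z$ outside $A$ and $G''(0)=G''(L)=0$. Moreover $Z'=-G$ away from $x_0$, and $Z(x_0+)-Z(x_0-)=1$.

Thus Lemma~\ref{lem:ODE} applies to $Z$ on $[0,x_0]$ and to $Z(L-\cdot)$ on $[0,L-x_0]$, with one-sided values at $x_0$. Its first conclusion and $G(x_0)>0$ give $Z(x_0-)\le0\le Z(x_0+)$. Its second conclusion then gives
\[
 \|G\|_1\le\Lambda\big(|Z(x_0-)|+|Z(x_0+)|\big)=\Lambda.\qedhere
\]
\end{proof}

\subsection{Sharpness}
The assumptions in the next theorem are implied by those in \cite{BSW1}.

\begin{theorem}\label{thm:Sharp}
Let $d=1$, $\psi_1=-\infty$ and $\psi_2=\psi\in H^1(I)$. Assume that $\int_I\psi\,dx>0$ for the Dirichlet conditions, or that $\psi(1)\ge0$ for the mixed conditions. Then, for all sufficiently small $\beta$,
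\[
 \Lambda-C\beta^{1/4}\le\Lip_\infty(\beta)=\Lip_1(\beta)\le\Lambda.
\]
\end{theorem}
\begin{proof}
Only the lower bound remains to be shown. The even function
\[
 h(s)=\frac{\sinh s\sin s-\cosh s\cos s}{\cosh\pi}
\]
satisfies $h''''+4h=0$, $h(\pi)=1$, $h'(\pi)=0$ and $h(0)=-1/\cosh\pi$. Let $\sigma=(4\beta)^{1/4}$ satisfy $\pi\sigma\le\frac14$, and fix $\varphi\in C_c^\infty(I)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac12,\frac12]$. We define
\[
 v(x)=\begin{cases}1-2h(x/\sigma)&\quad|x|\le\pi\sigma,\\ -\varphi(x)&\quad|x|\ge\pi\sigma.\end{cases}
\]
Then $v\in V$, $v(0)=\Lambda$, and $v'$ is a Lipschitz function that vanishes on $A=\{x:\,\pi\sigma\le|x|\le\frac12\}$.

Let $\tilde g=v+\beta v''''$, computed piecewise, so that $\|\tilde g\|_\infty\le1+C\beta$. Integration by parts gives
\[
 a(v,z)=(\tilde g,z)+\beta\big[v''z'-v'''z\big]_{-\pi\sigma}^{\pi\sigma}\qquad\forall\,z\in V,
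\]
where the derivatives of $v$ are taken from inside $(-\pi\sigma,\pi\sigma)$ and $\beta|v'''(\pm\pi\sigma)|\le C\sigma$. Each value $z(\pm\pi\sigma)$ equals the mean of $z$ over the adjacent component of $A$, plus an integral over that component of $z'$ times a bounded function. Hence there exist $g$ with $\|g\|_\infty\le1+C\sigma$ and a finite signed measure $\nu$ on $A$ such that
\begin{equation}\label{eq:Linearized}
 a(v,z)-(g,z)+\int_Az'\,d\nu=0\qquad\forall\,z\in V.
\end{equation}

Choose a Lipschitz function $\varrho\ge0$ that is a positive multiple of $\mathrm{dist}(\cdot,A)$ on the support of $\varphi$, and that satisfies $\int_I\varrho\,dx=\int_I\psi\,dx$ in the Dirichlet case or $\varrho(1)=\psi(1)$ in the mixed case. Put
\[
 y_0(x)=\int_{-1}^x(\psi-\varrho)\,ds\qquad\text{and}\qquad\ell(z)=a(y_0,z)+\int_Az'\,d|\nu|.
\]
For small $t\in[0,1]$, the function $y_t=y_0+tv$ belongs to $K$ and $y_t'=\psi$ on $A$. By \eqref{eq:Linearized} we have, for all $y\in K$,
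\[
 a(y_t,y-y_t)-\ell(y-y_t)-t(g,y-y_t)=\int_A(\psi-y')\,d(|\nu|+t\nu)\ge0.
\]
Therefore $\cS(\ell+tg)=y_0+tv$, and \eqref{eq:Base} yields $\Lambda\le(1+C\sigma)\Lip_\infty(\beta)$.
\end{proof}

\section{Concluding Remarks}\label{sec:End}
The lower bounds carry over to any discretization whose optimal states converge in $L_2(\Omega)$ for each fixed $\beta$ and $y_d$. By the lower semicontinuity of $\|\cdot\|_p$, the limit inferior of the discrete Lipschitz constants is at least $\Lip_p(\beta)$. So no convergent method for \eqref{eq:HD} can be Lipschitz stable in the maximum norm uniformly in both $\beta$ and the mesh size.

The instability concerns small perturbations. For the constraint $|\nabla y|\le1$, the function $v=\cS g_1-\cS g_0$ has Lipschitz constant at most $2$ and vanishes on $\partial\Omega$. Together with $\Lip_2(\beta)\le1$, this gives the uniform H\"older estimate $\|v\|_\infty\le C\|g_1-g_0\|_2^{2/(d+2)}$.

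For uniformly smooth desired states, Theorem~\ref{thm:Smooth} is sharp when $k=1$. When $k\ge2$, our results only place the growth on such data between $\beta^{-1/8}$ and $\beta^{-k/8}$.

\appendix
\section{Convex Solutions of $Z''''+4Z=0$}
\begin{lemma}\label{lem:Arc}
Suppose that $Z''''+4Z=0$ on $[0,b]$, $Z''>0$ on $(0,b)$ and $Z''(b)=0$. Let $Z(0)=-\zeta$ and $Z'(0)=-\kappa$, where $\zeta,\kappa\ge0$ and $\zeta+\kappa>0$.
\begin{itemize}
\item[(i)] If $Z''(0)=0$ and $M=\max_{[0,b]}(-Z)+\kappa/10$, then $Z(b)\ge M\cosh\pi$ and $Z'(b)\ge10M$.
\item[(ii)] If $Z''(0)>0$ and $\kappa=Z'''(0)=0$, then $Z(b)\ge6\zeta$ and $Z'(b)\ge6\zeta$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the Krylov functions from the theory of beams on an elastic foundation:
\begin{alignat*}{2}
 Y_0&=\cosh s\cos s,&\qquad Y_1&=\tfrac12(\cosh s\sin s+\sinh s\cos s),\\
 Y_2&=\tfrac12\sinh s\sin s,&\qquad Y_3&=\tfrac14(\cosh s\sin s-\sinh s\cos s).
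\end{alignat*}
They satisfy $Y_0'=-4Y_3$, $Y_j'=Y_{j-1}$ for $j\ge1$, and $Y_j^{(i)}(0)=\delta_{ij}$ for $0\le i\le3$. The first positive zeros of $Y_1$, $Y_2$ and $Y_3$ are $b_1\in(\frac{3\pi}4,\pi)$, $\pi$ and $b_3\in(\pi,\frac{5\pi}4)$, and $Y_1<0$ on $(b_1,b_3]$. We write $\sh,\ch,\si,\co$ for $\sinh b,\cosh b,\sin b,\cos b$.

\smallskip
(i) With $\lambda=Z'''(0)\ge0$ we have
\[
 Z=-\zeta Y_0-\kappa Y_1+\lambda Y_3\qquad\text{and}\qquad Z''=4\zeta Y_2+4\kappa Y_3+\lambda Y_1.
\]
Hence $b_1<b\le b_3$ and $m=-2Y_1(b)>0$. Eliminating $\lambda$ by $Z''(b)=0$, we find
\begin{align}
 m\lambda&=4\zeta\,\sh\,\si+2\kappa(\ch\,\si-\sh\,\co),\label{eq:A1}\\
 mZ(b)&=\zeta(\sh\,\ch+\si\,\co)+\kappa(\sh^2+\si^2),\label{eq:A2}\\
 mZ'(b)&=\zeta(\sh^2-\si^2)+\kappa(\sh\,\ch+\si\,\co).\label{eq:A3}
\end{align}
The coefficients of $\zeta$ and $\kappa$ in \eqref{eq:A2} and \eqref{eq:A3} lie in $[\sh^2-1,\sh^2+1]$, and $\sh>5$. Thus $Z'(b)\ge\frac{12}{13}Z(b)$. Since $\frac{12}{13}\cosh\pi>10$, it suffices to prove $Z(b)\ge M\cosh\pi$.

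A direct calculation gives
\[
 \frac{d}{db}\,\frac m{\sh\,\ch+\si\,\co}=\frac{2\,\sh\,\si\,(\sh\,\ch-\si\,\co)}{(\sh\,\ch+\si\,\co)^2},
\]
so this quotient attains its maximum $1/\cosh\pi$ over $[b_1,b_3]$ at $b=\pi$. It follows from \eqref{eq:A2} that
\begin{equation}\label{eq:A4}
 Z(b)\ge\big(\zeta+\tfrac{25}{26}\kappa\big)\cosh\pi.
\end{equation}

On $[0,b_3]$ we have $Y_3\ge0$, $Y_0\le1$ and
\begin{equation}\label{eq:A5}
 Y_1\le1.26,\qquad Y_1-2Y_3=\sinh s\cos s\le0.65,\qquad Y_0+Y_1\le1.85.
\end{equation}
Indeed the three maxima are $1.254\ldots$, $0.639\ldots$ and $1.805\ldots$. They are attained at $\pi/2$ and at the roots in $(0,\pi/2)$ of $\tan s=\coth s$ and $\tan s=1+\tanh s$, respectively.

Suppose first that $\kappa\le\zeta+\lambda/2$. Write $\kappa=\kappa_1+\kappa_2$ with $0\le\kappa_1\le\zeta$ and $0\le\kappa_2\le\lambda/2$. Then
\[
 -Z\le(\zeta-\kappa_1)Y_0+\kappa_1(Y_0+Y_1)+\kappa_2(Y_1-2Y_3)\le\zeta+0.85\kappa.
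\]
Hence $M\le\zeta+0.95\kappa$, and \eqref{eq:A4} gives the claim.

Suppose next that $\kappa>\zeta+\lambda/2$. Then
\[
 -Z=\zeta(Y_0+Y_1)+\tfrac\lambda2(Y_1-2Y_3)+\big(\kappa-\zeta-\tfrac\lambda2\big)Y_1,
\]
so that $M\le0.59\zeta+1.36\kappa-0.305\lambda$ by \eqref{eq:A5}. Moreover
\[
 Z''=4\zeta Y_2+(4\kappa-2\lambda)Y_3+\lambda\cosh s\sin s>0\quad\text{on }(0,\pi].
\]
Hence $b=\pi+t$ with $0<t<\pi/4$, and $m=\ch\sin t+\sh\cos t$. Using \eqref{eq:A1}, we obtain
\begin{align*}
 mM&\le\zeta(0.59m+1.22\,\sh\sin t)+\kappa(0.75\,\sh\cos t+1.97\,\ch\sin t)\\
 &\le(\zeta+\kappa)\,\ch\,(0.75\cos t+1.97\sin t)\le0.98\,(\zeta+\kappa)\,\ch\,e^t.
\end{align*}
The last step holds because $e^{-t}(0.75\cos t+1.97\sin t)$ has the maximum $0.977\ldots$ on $[0,\pi/4]$, attained where $\tan t=61/136$. On the other hand, $\si\,\co\ge0$, $\sh\ge e^t\sinh\pi$ and $\sh\ge\ch\tanh\pi$. Thus \eqref{eq:A2} gives
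\[
 mZ(b)\ge(\zeta+\kappa)\,\sh^2\ge(\zeta+\kappa)\,\ch\,e^t\tanh^2\!\pi\,\cosh\pi,
\]
and the claim follows from $\tanh^2\pi>0.99$.

\smallskip
(ii) Here $Z=-\zeta Y_0+Z''(0)Y_2$ and $Z''=4\zeta Y_2+Z''(0)Y_0$, so $\pi/2<b<\pi$. Eliminating $Z''(0)$, we find
\[
 Z(b)=\zeta\,\frac{\sh^2+\co^2}{\ch\,|\co|}\qquad\text{and}\qquad Z'(b)=\zeta\,\frac{\sh\,\ch-\si\,\co}{\ch\,|\co|}.
\]
Both fractions are at least
\[
 \frac{\sh^2}{\ch\,|\co|}\ge\tanh\frac\pi2\cdot\frac{1-e^{-\pi}}2\cdot\frac{e^b}{|\cos b|}\ge0.43\sqrt2\,e^{3\pi/4}>6.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BSW1} S.C. Brenner, L.-Y. Sung and W. Wollner, Finite element methods for one dimensional elliptic distributed optimal control problems with pointwise constraints on the derivative of the state, arXiv:2001.10933, 2020.
\bibitem{BSW2} S.C. Brenner, L.-Y. Sung and W. Wollner, A one dimensional elliptic distributed optimal control problem with pointwise derivative constraints, arXiv:2003.08504, 2020.
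\bibitem{CF} E. Casas and L.A. Fern\'andez, Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state, \emph{Appl. Math. Optim.} 27 (1993), 35--56.
\bibitem{DGH} K. Deckelnick, A. G\"unther and M. Hinze, Finite element approximation of elliptic control problems with constraints on the gradient, \emph{Numer. Math.} 111 (2009), 335--350.
\bibitem{Griesse} R. Griesse, Lipschitz stability of solutions to some state-constrained elliptic optimal control problems, \emph{Z. Anal. Anwend.} 25 (2006), 435--455.
\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.
\bibitem{LS} T.M. Lebair and J. Shen, Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation, arXiv:1510.05314, 2015.
\bibitem{LSW} T.M. Lebair, J. Shen and X. Wang, Minimax optimal estimation of convex functions in the supreme norm, arXiv:1306.1866, 2013.
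\bibitem{OW} C. Ortner and W. Wollner, A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state, \emph{Numer. Math.} 118 (2011), 587--600.
\bibitem{SW} J. Shen and X. Wang, Estimation of monotone functions via P-splines: a constrained dynamical optimization approach, \emph{SIAM J. Control Optim.} 49 (2011), 646--671.
\bibitem{Zarantonello} E.H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in \emph{Contributions to Nonlinear Functional Analysis}, Academic Press, New York, 1971, 237--424.
\end{thebibliography}
\end{document}
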